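# Nearly Matching Quasi-Polynomial Bounds for the Best-Conditioned Vertex of a Covering Linear Program with Separated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reliability of a method that locates a vertex depends on the conditioning of the basis at that vertex. We ask how well conditioned the best vertex must be. For covering systems with $L$ constraints and geometrically separated demands, we give a pivoting rule that always reaches a vertex with condition number $2^{O(\log^2 L)}$. The exponent 2 is exact. Some such systems have no vertex with condition number below $2^{(\log L)^2/(\log\log L)^3}$, and the same is true of some simple polytopes arbitrarily close to the standard simplex. Finding a vertex that meets our upper bound is P-hard. The upper bound is proved only for the separated covering class.

**Keywords:** Linear programming, vertex, condition number, lexicographic perturbation.

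## 1 Introduction

An interior point method can solve a well-posed linear program without ever meeting a basis. When a vertex is wanted, a basis has to be identified and factored, for example by the iteration of Tapia and Zhang [1] or the crossover procedure of Megiddo [2]. Ill-conditioned bases are a familiar source of trouble at this stage [3]. If many vertices are optimal, we are free to choose among them. It is natural to ask whether a good choice always exists.

Consider a system of linear inequalities in $z\in\mathbf R^n$, each scaled so that its largest coefficient has absolute value one. A *basis* at a vertex is a nonsingular $n\times n$ matrix $G$ whose rows are normals of active constraints. The *condition number* of the vertex is

$$\kappa=\min_G\|G^{-1}\|_1 ,$$

where $\|\cdot\|_1$ is the largest absolute column sum. Since $1\le\|G\|_1\le n$, this agrees with the usual condition number up to a factor $n$.

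We study the covering system

$$z\ge 0,\qquad Mz\ge b. \tag{1}$$

Here $M\in\mathbf R^{m\times n}$ has entries in $\{0\}\cup[\gamma,1]$ for some $0<\gamma\le1$, and every row contains an entry 1. We call (1) *separated* if

$$0<b_{t+1}\le \gamma b_t/4,\qquad t=1,\dots,m-1, \tag{2}$$

and $b_1>0$. For a 0–1 matrix, (2) says that the demands decrease by a factor of at least four. For any $M$, it holds for the lexicographic right-hand side $b_t=\epsilon^t$ of Charnes [4] when $\epsilon$ is small. Such systems describe a degenerate vertex with a simplicial tangent cone after its surplus constraints have been perturbed inward.

Let $K(L)$ be the supremum, over separated systems with at most $L$ constraints, of the smallest $\kappa$ of a vertex. Logarithms are to base two. We prove that, for large $L$,

$$\frac{(\log L)^2}{(\log\log L)^3}\ \le\ \log K(L)\ \le\ (4+o(1))(\log L)^2 . \tag{3}$$

Thus a good choice exists in this class, but "good" means quasi-polynomial and cannot mean polynomial. The lower bound also holds for bounded, well-rounded polytopes, so it limits what can be true of linear programs in general. We have not been able to extend the upper bound to general linear programs.

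Section 2 reviews earlier work and presents the pivoting rule, and Section 3 analyzes it. Section 4 constructs the worst-case examples, applies them to the iteration of [1], and proves P-hardness. Section 5 contains concluding remarks.

## 2 The Algorithm

If feasibility is ignored, the question has a classical answer: a matrix with orthonormal columns has a maximum volume square submatrix whose inverse is polynomially bounded [5]. The quantitative Steinitz theorem of Bárány, Katchalski and Pach [6] preserves roundness, but it keeps $2n$ vectors rather than $n$. Eisenbrand and Vempala [7] and Dadush and Hähnle [8] obtain short simplex paths by assuming that the feasible bases, or the normal cones, are all well conditioned. Smoothed analysis [9] and the analysis of Bach, Black, Huiberts and Kafer [10] obtain polynomial estimates by perturbing the data. We know of no published counterpart to either side of (3).

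Our method builds a triangular basis. Initially all $L=m+n$ constraints of (1) are *live*. A *step* takes the first live row $t$ of $M$, *picks* a column $j$ with $M_{tj}>0$, and retires every constraint that involves $z_j$. In particular it retires row $t$, called the *pivot row*, and the bound $z_j\ge0$.

A *run* is a sequence of steps that continues until no row of $M$ is live. It has at most $n$ steps. Its basis consists of the pivot rows and the bounds $z_i\ge 0$ of the unpicked columns.

To choose the picks we attach a weight $w_i$, initially 1, to each column. A step with pivot row $t$ and pick $j$ records the number $\tau=w_j/M_{tj}$ and sets

$$w_i\leftarrow w_i+\tau M_{ti},\qquad i\ne j. \tag{4}$$

Put $\ell=\lceil 2\log L\rceil$ and $\theta=1/(2\ell)$. For a constraint $e$, let $\mu(e)=\sum w_i^{\theta}$, summed over the variables that occur in $e$. Define

$$\Phi=\sum_{e\ \rm live}\mu(e)^{\ell}+\sum_{\text{steps taken}}\tau^{1/2}. \tag{5}$$

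**Algorithm 1** *Perform a run, choosing at each step a pick that makes the new value of $\Phi$ smallest.*

The rule looks at which rows are still live, but not at the order in which they will arrive. It derandomizes a random rule in the manner of Raghavan's pessimistic estimators [11].

## 3 The Quasi-Polynomial Bound

We first record two facts that hold for every run.

**Lemma 3.1** *If (1) is separated, the basis of any run defines a nondegenerate vertex.*

**Proof:** Let the steps be $(t_1,j_1),(t_2,j_2),\dots$, so that $t_1<t_2<\cdots$. Row $t_s$ vanishes in the columns $j_1,\dots,j_{s-1}$. Hence the basis is nonsingular, and its basic solution satisfies

$$M_{t_sj_s}z_{j_s}=b_{t_s}-\sum_{\sigma>s}M_{t_sj_\sigma}z_{j_\sigma}.$$

We claim that $\frac23 b_{t_s}\le z_{j_s}\le b_{t_s}/\gamma$. If this holds for all later steps, then by (2) the sum on the right lies between $0$ and $(b_{t_s}/\gamma)\sum_{i\ge1}(\gamma/4)^i\le b_{t_s}/3$. The claim follows by backward induction.

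Any other row $t$ was retired at some step $s$, with $t>t_s$ and $M_{tj_s}\ge\gamma$. Therefore $M_tz\ge\frac23\gamma b_{t_s}>b_t$. □

Along a run we maintain a vector $y_i$ for each unpicked column. Initially $y_i=e_i$, and the step $(t,j)$ sets

$$y_i\leftarrow y_i-\frac{M_{ti}}{M_{tj}}\,y_j,\qquad i\ne j. \tag{6}$$

**Lemma 3.2** *Let $G$ be the basis of a run. The columns of $G^{-1}$ are the final vectors $y_i$ of the unpicked columns, together with the vectors $y_j/M_{tj}$ taken at the steps $(t,j)$. Moreover $\|y_i\|_1\le w_i$ throughout the run.*

**Proof:** We show by induction that $y_i-e_i$ is supported on picked columns, and that every pivot row used so far annihilates $y_i$. A live row $t$ vanishes on picked columns, so $M_ty_i=M_{ti}$. Hence (6) preserves both properties. They identify the final $y_i$ as the column of $G^{-1}$ belonging to the bound $z_i\ge0$.

The vector $y_j/M_{tj}$ gives the value 1 to row $t$ and 0 to earlier pivot rows. It is supported on $j$ and the earlier picks, where all later pivot rows and all bounds in the basis vanish. So it is the column belonging to row $t$.

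The last assertion follows by comparing (6) with (4). □

The next lemma is the key estimate. A pick can increase the weights in a live constraint only if that constraint meets the pivot row, and then a suitably chosen random pick has a chance of retiring it. For a heavy constraint this chance pays for the increase. A light constraint is negligible because of the exponent $\ell$.

**Lemma 3.3** *At every step some pick multiplies $\Phi$ by at most $1+1/L$.*

**Proof:** Let $t$ be the pivot row and $S$ its support. For $j\in S$ put

$$\rho_j=\frac{M_{tj}}{w_j},\qquad Z=\sum_{j\in S}w_j^\theta\rho_j,\qquad \pi_j=\frac{w_j^\theta\rho_j}{Z}.$$

Pick $j$ with probability $\pi_j$. Then $\tau=1/\rho_j$, and

$$\mathbf E\,\tau=\mu(t)/Z. \tag{7}$$

Choose $j_0$ with $M_{tj_0}=1$. Since $Z\ge w_{j_0}^{\theta-1}$ and $w_{j_0}^\theta\le\mu(t)$, equation (7) gives $\mathbf E\,\tau\le\mu(t)^{1/\theta}$. By Jensen's inequality, $\mathbf E\,\tau^{1/2}\le\mu(t)^\ell$. So the term that row $t$ contributes to (5) pays, in expectation, for the new term $\tau^{1/2}$.

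Now let $e\ne t$ be live. Let $I$ be the set of columns of $S$ that occur in $e$, and put $h=\sum_{i\in I}\pi_i$. With probability $h$ the constraint $e$ is retired. Otherwise, by (4), each $w_i$ with $i\in I$ is multiplied by $1+\tau\rho_i$, and the other weights in $e$ do not change.

We have $\sum_{i\in I}w_i^\theta\rho_i=hZ$. By the concavity of $x\mapsto(1+x)^\theta$, the new value $\mu'(e)$ satisfies

$$\mu'(e)\le\mu(e)\Big(1+\frac{\tau hZ}{\mu(e)}\Big)^{\theta}.$$

Since $\theta\ell=1/2$, it follows that

$$\mu'(e)^\ell\le\mu(e)^\ell+\tfrac12\,\tau hZ\,\mu(e)^{\ell-1}.$$

By (7), the expected change in the contribution of $e$ is therefore at most

$$-h\,\mu(e)^\ell+\tfrac12 h\,\mu(t)\,\mu(e)^{\ell-1}
=h\,\mu(e)^{\ell-1}\Big(\frac{\mu(t)}2-\mu(e)\Big).$$

This is nonpositive if $\mu(e)\ge\mu(t)/2$. Otherwise it is at most $2^{-\ell}\mu(t)^\ell\le\Phi/L^2$. Summing over fewer than $L$ constraints shows that the expected new value is at most $(1+1/L)\Phi$. □

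**Theorem 3.1** *For every separated system (1) with $L=m+n$ constraints, Algorithm 1 produces in at most $n$ steps a nondegenerate vertex with*

$$\kappa\le 8L^2\,n^{4\log L+2}. \tag{8}$$

**Proof:** The result is a nondegenerate vertex by Lemma 3.1. Initially $\Phi\le Ln^\ell$, so by Lemma 3.3 the final value is at most $\mathrm eLn^\ell$. The final $\Phi$ contains $\tau^{1/2}$ for every step. It also contains $(w_i^\theta)^\ell=w_i^{1/2}$ for every unpicked column $i$, because the bound $z_i\ge0$ is still live. By Lemma 3.2, every column of $G^{-1}$ has norm at most $\mathrm e^2L^2n^{2\ell}$. This gives (8). □

The bound does not involve $\gamma$ or $b$. Without separation we obtain the following weaker statement.

**Corollary 3.1** *For arbitrary $b\ge0$ in (1), some basis with $\|G^{-1}\|_1$ bounded as in (8) is feasible for a right-hand side $b'$ with $b\le b'\le(n/\gamma)b$.*

**Proof:** Sort the rows by decreasing demand and apply Algorithm 1. The bound on $G^{-1}$ did not use (2). Set $z_{j_s}=b_{t_s}/\gamma$ and all other variables to zero. Then $Mz\ge b$, and $M_{t_s}z\le nb_{t_s}/\gamma$ for each pivot row. Take $b'_{t_s}=M_{t_s}z$ and leave the other demands unchanged. □

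## 4 Worst-Case Examples

For a lower bound we must control all vertices. The following converse of Lemma 3.1 makes this possible.

**Lemma 4.1** *Fix $M$ and let $b_t=\epsilon^t$. For all sufficiently small $\epsilon>0$, every feasible basis of (1) is the basis of a run.*

**Proof:** There are finitely many bases, and their basic solutions are polynomials in $\epsilon$. So it suffices to consider a basis that is feasible for all small $\epsilon$. We use induction on the number of rows, allowing any increasing sequence of integer exponents. With no rows there is nothing to prove.

Let $R$ be the set of rows of $M$ in the basis, and let $V$ be the set of columns whose bounds are not in it. Then $M_{RV}$ is nonsingular, and the basic solution is $z=\sum_{t\in R}\epsilon^tv^t$. Here $v^t$ is supported on $V$, and $M_sv^t=\delta_{st}$ for $s\in R$.

The first row $t_1$ belongs to $R$, since otherwise $z=o(\epsilon^{t_1})$ would violate it. From $z\ge0$ we get $v^{t_1}\ge0$. Since $M\ge0$, each column in the support of $v^{t_1}$ vanishes on $R\setminus\{t_1\}$. By nonsingularity there is exactly one such column $j$, and $M_{t_1j}>0$.

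Take $(t_1,j)$ as the first step, and delete column $j$ and the rows that involve it. The pair $(R\setminus\{t_1\},V\setminus\{j\})$ defines a feasible basis of the remaining system, to which the induction hypothesis applies. □

We now build a matrix on which every run is bad. The mechanism is the exponential ill-conditioning of random triangular matrices, studied by Viswanath and Trefethen [12]. Two new difficulties arise. The effect must survive every choice of pivots, and it must be renewed many times without using too many rows.

Let $T$ be a large integer, and put

$$k=\lceil12\log T\rceil,\qquad r=k(3T+1).$$

A *gadget* acts on a set of variables that is partitioned into nonempty *types* $(a,g)$, with $1\le a\le k$ and $1\le g\le r$. The types with the same $a$ form *class* $a$. Each class is divided into $3T+1$ *blocks* of $k$ types.

The gadget is specified by numbers $c_{s,a,g}\in[1,2]$ for $1\le s\le k+T$. In a row of *index* $s$, the variables of type $(a,g)$ either all have coefficient $c_{s,a,g}$ or are all absent. The rows, listed by increasing index, are as follows.

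1. For $1\le s\le k$ and each set of $k-s+1$ classes, there is a row of index $s$ containing exactly the types in those classes.
2. For $1\le t\le T$, each class, and each set of $t$ types in that class, there is a row of index $k+t$ containing exactly the other types of that class.

Each row is then divided by its largest coefficient. This does not affect (6).

Fix a linear map $\Lambda:\mathbf R^n\to\mathbf R^k$, and call $\Lambda y_i$ the *image* of the variable $i$. Images are updated by the same formula (6).

**Lemma 4.2** *For large $T$, the numbers $c_{s,a,g}$ can be chosen so that the following holds. Suppose a run reaches a gadget with none of its variables picked, and all variables of class $a$ have the same image $f_a$. Then, once the run has passed the gadget, some block contains no picked variable, each of its types has a single image, and these $k$ images have determinant at least $2^{T/5}|\det(f_1,\dots,f_k)|$ in absolute value.*

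**Proof:** By linearity we may assume $f_a=e_a$. Call a type or class *touched* if one of its variables has been picked. The variables of an untouched type always share one image.

*The course of the run.* When the rows of index $s\le k$ are reached, exactly $s-1$ classes are touched. So exactly one of these rows is live, namely the one containing the untouched classes. Its pick lies in a new class $a_s$. After $k$ steps, each class contains exactly one touched type.

Similarly, when the rows of index $k+t$ of a class are reached, that class has $t$ touched types. Exactly one of these rows is live, and its pick touches a new type.

We follow the last class $a^*=a_k$, which occurs in all of the first $k$ pivot rows. A *play* is the sequence of $k+T$ distinct types $(a_s,g_s)$ picked in the first $k$ steps and in the $T$ later steps of class $a^*$. For large $T$ there are at most $(kr)^{k+T}\le T^{4T}$ plays.

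Given a play, define

$$V_s=\frac1{c_{s,a_s,g_s}}\Big(e_{a_s}-\sum_{\sigma<s}c_{\sigma,a_s,g_s}V_\sigma\Big),\qquad
W_s=[V_1\cdots V_s],\qquad \Gamma_s=W_sW_s^{\mathsf T}.$$

By (6), $c_{s,a_s,g_s}V_s$ is the image of the $s$-th pick of the play. After that pick, an untouched type $(a^*,g)$ has image

$$e_{a^*}-W_s\,\xi,\qquad \xi=(c_{1,a^*,g},\dots,c_{s,a^*,g})^{\mathsf T}. \tag{9}$$

Since $a_1,\dots,a_k$ are distinct, $|\det W_k|\ge2^{-k}$. Hence $\Gamma_s$ is invertible for $s\ge k$, and $Q_s=\Gamma_s^{-1/2}W_s$ has orthonormal rows.

*Random coefficients.* Choose all $c_{s,a,g}$ independently and uniformly from $[1,2]$, and fix a play. The matrix $W_s$ depends only on the coefficients of its first $s$ types. We use Ball's theorem [13] that every section of the unit cube by an affine subspace of codimension $d$ has volume at most $2^{d/2}$. Equivalently, if $Q$ has $d$ orthonormal rows and $\xi$ is uniform in a unit cube, then $Q\xi$ has density at most $2^{d/2}$.

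For $s>k$ we have

$$\det\Gamma_s=\det\Gamma_{s-1}\,\big(1+\|\Gamma_{s-1}^{-1/2}V_s\|_2^2\big).$$

Also $c_{s,a_s,g_s}\Gamma_{s-1}^{-1/2}V_s=v-Q_{s-1}\xi$. Here $v$ and $Q_{s-1}$ are determined by the earlier types, and $\xi$ is uniform in a cube and independent of them.

Call step $s$ *bad* if $\|v-Q_{s-1}\xi\|_2<2$. The unit ball of $\mathbf R^k$ has volume at most $(2\pi \mathrm e/k)^{k/2}$. So for large $k$ the conditional probability of a bad step is at most

$$(16\pi \mathrm e/k)^{k/2}\le2^{-k}.$$

At least $T/2$ of the $T$ steps are therefore bad with probability at most $2^T2^{-kT/2}\le2^TT^{-6T}$. Each step that is not bad at least doubles the determinant, and no step decreases it. Outside this event,

$$\det\Gamma_{k+T}\ge2^{T/2}4^{-k}. \tag{10}$$

*An untouched block.* The play touches $T+1$ types of class $a^*$, so at least $2T$ of its blocks are untouched. Condition on the coefficients of all types in the play. Let $X$ be the matrix of final images of an untouched block.

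By (9), the columns of $\Gamma_{k+T}^{-1/2}X$ are independent. By the case $d=1$ of Ball's theorem, the component of a column along any fixed unit vector has density at most $\sqrt2$. So each column lies within distance $\eta$ of the span of the preceding ones with probability at most $3\eta$. Taking $\eta=1/(3kT^3)$, we find that

$$|\det X|\ge\eta^k(\det\Gamma_{k+T})^{1/2} \tag{11}$$

fails with probability at most $T^{-3}$. The blocks are conditionally independent, so (11) fails for all of them with probability at most $T^{-6T}$.

Since $T^{4T}(2^T+1)T^{-6T}<1$, some choice of coefficients gives, for every play, both (10) and a block satisfying (11). For that block,

$$|\det X|\ge2^{T/4-k}(3kT^3)^{-k}\ge2^{T/5}$$

when $T$ is large, because $k=O(\log T)$. □

**Theorem 4.1** *For every sufficiently large $L$ there is a matrix $M$, with entries in $\{0\}\cup[\frac12,1]$, a 1 in every row, and $m+n+1\le L$, with the following property. For all sufficiently small $\epsilon>0$, the polytope*

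$$P=\{z\ge0:\ \mathbf 1^{\mathsf T}z\le1,\ \ M_tz\ge\epsilon^t,\ t=1,\dots,m\} \tag{12}$$

*is simple, and every vertex of $P$ satisfies*

$$\log\kappa\ge\frac{(\log L)^2}{(\log\log L)^3}.$$

*The same bound holds for every vertex of the separated system obtained by omitting $\mathbf 1^{\mathsf T}z\le1$.*

Note that $P$ lies in the standard simplex and contains the simplex $\{z\ge\epsilon\mathbf 1,\ \mathbf 1^{\mathsf T}z\le1\}$. The feasible region itself is thus as well shaped as one could ask.

**Proof:** Put $D=\lceil T/\log T\rceil$. We arrange gadgets in a tree with $D$ levels, all using the coefficients of Lemma 4.2.

The root acts on $kr^D$ variables, divided into types of equal size. Each block of a gadget above level $D$ carries a child gadget. The $k$ classes of the child are the $k$ types of that block, and each is split into $r$ equal parts. At level $D$ the types are single variables. Gadgets on the same level act on disjoint sets of variables.

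List the gadgets level by level. Let $M$ consist of two copies of this tree on disjoint sets of variables.

Consider any feasible basis of (12).

- If it does not contain $\mathbf 1^{\mathsf T}z\le1$, it is the basis of a run, by Lemma 4.1.
- If it does, it is also a feasible basis of the covering system with the extra first row $\mathbf 1^{\mathsf T}z\ge\epsilon^0$. So it comes from a run whose first step uses that row.

In both cases Lemma 3.1 shows that the vertex is nondegenerate. In the first case we also use that $z=O(\epsilon)$, so the extra constraint is slack. Hence $P$ is simple.

At least one of the two trees does not contain the pick of the extra step. Let $(\Lambda z)_a$ be the sum of the variables in class $a$ of the root of such a tree. The extra step, if present, does not change the images of this tree, since its pick has image zero. The steps of the other tree do not involve these variables. So the root satisfies the hypothesis of Lemma 4.2 with $f_a=e_a$.

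The block supplied by the lemma defines a child gadget. Its variables occur only in the rows of its ancestors, its own rows, and the rows of its descendants. So the child satisfies the hypothesis when the run reaches it.

After $D$ applications of the lemma, we obtain $k$ variables that are never picked and whose final images have determinant at least $2^{DT/5}$ in absolute value. By Hadamard's inequality, one of them satisfies

$$\|y_i\|_1\ge\|\Lambda y_i\|_2\ge2^{DT/(5k)}\ge2^{T^2/(65\log^2T)}. \tag{13}$$

By Lemma 3.2, $y_i$ is a column of $G^{-1}$. The same argument applies when $\mathbf 1^{\mathsf T}z\le1$ is omitted.

It remains to count constraints. We have $n=2kr^D$, so $T\le\log n=O(T)$. There are at most $n$ gadgets. Each has at most

$$2^k+kT\binom rT\le2^k+kT(11k)^T$$

rows. Thus $\log(m+n+1)=O(T\log\log T)$.

Given $L$, take the largest $T$ for which $m+n+1\le L$. Then $T\le\log L=O(T\log\log T)$, and (13) gives

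$$\log\kappa=\Omega\!\left(\frac{(\log L)^2}{(\log\log L)^2(\log\log\log L)^2}\right).$$

For large $L$ this exceeds the stated bound. □

Theorems 3.1 and 4.1 together prove (3).

We next apply the examples to the iteration of [1]. For a linear program in standard form with constraint matrix $A$, that iteration is

$$p\mapsto u(p)=\operatorname{diag}\big(\Delta^2A^{\mathsf T}(A\Delta^4A^{\mathsf T})^+A\Delta^2\big),\qquad \Delta=\operatorname{diag}(p).$$

It converges at least cubically near $p^*=\operatorname{sign}(x^*)$ for every nondegenerate vertex $x^*$. The neighborhoods in which it contracts can all be superpolynomially small at once.

**Corollary 4.1** *Put (12) in standard form by adding slack variables. For large $L$ and every vertex $x^*$, there is a vector $p\ge0$ with*

$$\|p-p^*\|_2\le2^{-(\log L)^2/(3(\log\log L)^3)}\qquad\text{and}\qquad\|u(p)-p^*\|_2\ge\tfrac12 .$$

**Proof:** Let $A_B$ be the basis matrix at $x^*$, and let $a_i$ be the column of the nonbasic variable found in (13). Up to sign, $A_B^{-1}a_i$ contains all entries of $y_i-e_i$ on the picked columns. Hence

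$$\nu=\|A_B^{-1}a_i\|_2\ge(\|y_i\|_1-1)/\sqrt n .$$

For $p=p^*+\lambda e_i$, the Sherman–Morrison formula gives $u_i(p)=\lambda^4\nu^2/(1+\lambda^4\nu^2)$. Take $\lambda=\nu^{-1/2}$. Then $u_i(p)=1/2$, while $p_i^*=0$. □

Algorithm 1 is sequential, whereas the attraction of [1] is that it needs very few iterations. Our last example shows that the guarantee (8) cannot be met in polylogarithmic parallel time with polynomially many processors unless P = NC. The reduction adapts the standard encoding of circuits by linear inequalities [14]. Evaluating a circuit of NOR gates is P-complete [15]; we allow gates with no inputs, which are true.

**Theorem 4.2** *From a NOR circuit with $n$ gates one can construct, in logarithmic space, a separated system with $m=n$ that has exactly one vertex with $\kappa\le2^n$. That vertex has $\kappa\le2$, and its support is the set of true gates.*

**Proof:** Number the gates in topological order, and let $I(i)$ be the set of inputs of gate $i$. Put $\gamma=4^{-n}$ and $b_i=(\gamma/4)^i$, and take the constraints

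$$z_i\ge0,\qquad z_i+\gamma\sum_{j\in I(i)}z_j\ge b_i .$$

Suppose a basis contains neither constraint of some index $i$. Then $\|Ge_i\|_1\le n\gamma$, so $\|G^{-1}\|_1\ge4^n/n>2^n$.

Every other basis contains exactly one constraint of each index. Then $G=I+E$ with $\|E\|_1\le n\gamma\le1/4$, so $\|G^{-1}\|_1\le2$. Such a basis is feasible exactly when its basic solution satisfies

$$z_i=\max\Big\{0,\ b_i-\gamma\sum_{j\in I(i)}z_j\Big\},\qquad i=1,\dots,n.$$

These equations have one solution, which is a vertex. Since $\gamma b_j>b_i$ for $j<i$, induction shows that $z_i=b_i$ if gate $i$ is true and $z_i=0$ otherwise. □

For large $n$ the bound (8) is less than $2^n$ on these systems. Finding a vertex that satisfies (8) is therefore P-hard.

## 5 Concluding Remarks

For separated covering systems with $L$ constraints, the best vertex has worst-case condition number $2^{(\log L)^{2-o(1)}}$. A simple potential function finds a vertex within the upper bound. The lower bound shows that even a nearly perfect simplex may offer no vertex of polynomial condition number. Taking a zero objective makes every vertex optimal, so the obstruction applies to every procedure that returns an exactly feasible optimal basis.

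The main question left open is whether every well-rounded polytope with $L$ facets has a vertex of quasi-polynomial condition number. Our upper bound uses separation to ensure that a constraint, once retired, stays slack. That fails when demands are comparable or coefficients have both signs.
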